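\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Ir}{\mathcal{I}_{\mathrm{rand}}}
\newcommand{\Is}{\mathcal{I}_{\mathrm{single}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\title{Optimal trial design under a bound on prognostic bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian prognostic covariate adjustment assumes that the average bias of a prognostic model is at most $\lambda$ standard deviations, and offers a compromise between a randomized trial and a single-arm trial. We ask whether a compromise is ever best once the allocation is chosen along with the test, subject to one-sided type I error control over the assumed range of biases. In the Gaussian linear model it is not. Over all adaptive designs and all tests, worst-case power is maximized by a single-arm trial if $\lambda$ is below a quarter of the standardized effect, and otherwise by a balanced trial that ignores the bound. For general outcomes we find the asymptotic power envelope and a design that attains it without knowledge of the outcome distribution. The all-or-nothing rule persists if and only if the likelihood score of the treatment effect is proportional to the prognostic residual. In every other case a hybrid trial wins on an explicit interval of bounds. It saves at most $3/7$ of the patients, and at most $1/4$ when the null hypothesis concerns only the average effect. Both constants are sharp. A placebo arm can be needed even when the bias is known to be zero: for a constant effect with identically distributed errors, this happens exactly when their standardized Fisher information exceeds two.
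\end{abstract}

\section{Introduction}

Half of the patients in a conventional randomized controlled trial (RCT) are enrolled to find out what happens without treatment. A prognostic model trained on earlier studies predicts the same thing. If its predictions could be trusted, a single-arm trial would estimate a mean effect equally well with a quarter of the patients.

Such predictions can rarely be trusted completely. This has led to wide interest in \emph{hybrid} trials, which keep a randomized placebo arm and also rely on external information. It seems natural that partial trust should call for a trial part of the way between the two extremes. This paper determines when that is so.

\subsection{Bayesian prognostic covariate adjustment}

Schuler et al.~\cite{schuler} use the prediction for each patient as a covariate in an RCT, which requires no assumption about its accuracy. Walsh et al.~\cite{walsh} add the assumption that the average bias of the model is at most $\lambda$ residual standard deviations. They encode it in a normal prior and study the type I error over that range of biases. As $n\lambda^2$ falls from infinity to zero, their analysis moves from covariate adjustment to a single-arm analysis. Vanderbeek et al.~\cite{vanderbeek} extend the approach to mixture priors.

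Two features of this proposal prompt our question. The interpolation takes place at a fixed allocation ratio, although its two ends call for different ratios. Also, the bound concerns a single standardized moment, so a placebo arm may have something to reveal even when $\lambda=0$. If the allocation and the test are chosen together under this bound, is a hybrid trial ever more powerful than both extremes?

\subsection{Borrowing and design under bias}

Kopp-Schneider et al.~\cite{kopp} show that external data with unrestricted bias cannot add power when a uniformly most powerful test exists. For bounded bias and a given Gaussian design, optimal one-sided inference follows from Donoho~\cite{donoho} and Armstrong and Koles\'ar~\cite{ak}. The closest work to ours is by Tamano and Kimura~\cite{bond}. For a given allocation, they optimize the weight on external controls in a bias-corrected Wald test. Under 1:1 allocation and equal variances, their weight vanishes once the bias bound reaches a quarter of the effect. They compare several allocation ratios numerically, and do not claim optimality among all tests. We show that their threshold applies to every design and test, and we find the best trial below it.

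On the design side, Pocock~\cite{pocock} optimizes the allocation when the bias is a normal random variable. Taylor et al.~\cite{taylor} compare one-arm and two-arm trials, and Hobbs et al.~\cite{hobbs} adapt the allocation to the observed agreement with historical controls. Epanomeritakis and Viviano~\cite{ev} choose experiments to combine with biased evidence, using a regret criterion for mean squared error.

Our upper bounds use the game between experimenter and nature introduced by Chernoff~\cite{chernoff}. They also use the method of Armstrong~\cite{armstrong}, who obtains efficiency bounds over all adaptive designs when there is no external information. Our procedure draws on pilot designs~\cite{hhk} and on adaptive estimation~\cite{bickel,athey}.

\subsection{Our contributions}

We first prove that, in the linear model of~\cite{walsh}, no hybrid trial improves on the better extreme. The result is exact at every sample size, and it holds even when placebo patients are more costly than treated patients.

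Our main results concern general outcome distributions. We compute the largest asymptotic power available to any design and test, and attain it with a uniformly valid procedure. A single number $J\ge1$, which generalizes the standardized Fisher information, then decides the type of trial. For worst-case power at a standardized effect $d$, the optimal trial is
\[
\begin{array}{ll}
\text{single-arm} & \text{if } 4\lambda/d\le 2-J,\\
\text{hybrid} & \text{if } 2-J<4\lambda/d<1,\\
\text{balanced, with no borrowing} & \text{if } 4\lambda/d\ge1.
\end{array}
\]
We characterize the case $J=1$, in which the middle range is empty, and give sharp limits on the gain from a hybrid trial in all other cases.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:exact} treats the linear model. Section~\ref{sec:proposal} describes our procedure, whose optimality and consequences are the subject of Section~\ref{sec:asymptotic}. Examples and discussion follow in Sections~\ref{sec:examples} and~\ref{sec:discussion}. The proofs are in Appendix~\ref{sec:proofs}.

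\section{Background}
\label{sec:background}

\subsection{Setup}

Patient $i=1,\dots,n$ has a vector of baseline covariates $X_i$, a prognostic score $M_i=\mathcal M(X_i)$, an assignment $W_i\in\{0,1\}$ and a real outcome $Y_i$. The model $\mathcal M$ is fixed, $W_i=1$ denotes active treatment, and larger outcomes are better.

A \emph{design} chooses $W_i$ as a function of all the covariates, the outcomes $Y_1,\dots,Y_{i-1}$ and an independent randomizer. Stratified, matched and response-adaptive designs are all included. A \emph{procedure} is a design together with a test for benefit. We fix a one-sided level $\alpha\in(0,1/2)$ and write $z=\Phi^{-1}(1-\alpha)$.

\subsection{The linear model}

Conditionally on the scores, Walsh et al.~\cite{walsh} assume that
\begin{equation}
\label{eq:linear}
Y_i=\beta_0+\beta_1W_i+\beta_2(M_i-\bar M)+\bar M+\sigma\varepsilon_i,
\qquad |\beta_0|\le\lambda\sigma,
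\end{equation}
with independent standard normal $\varepsilon_i$. We rescale the bound, the bias and the effect as
\[
\ell=\sqrt n\,\lambda,\qquad b=\sqrt n\,\beta_0/\sigma,\qquad \delta=\sqrt n\,\beta_1/\sigma .
\]
The \emph{slack} $\rho=\ell-b\in[0,2\ell]$ is the largest part of the effect that could be attributed to further bias without violating the bound. The worst case is $\rho=2\ell$.

\subsection{General outcomes}
\label{sec:general}

A \emph{scenario} is a pair $(Q^0,Q^1)$ of laws of $(X,Y)$ with a common marginal for $X$. The covariates are independent draws from this marginal. Given the covariates, the randomizer and the earlier outcomes, $Y_i$ is drawn from $Q^{W_i}(\cdot\mid X_i)$. We write $Qu=\int u\,dQ$, and call $R=Y-\mathcal M(X)$ the prognostic residual.

Fix $\ell\ge0$ and let $\lambda=\ell/\sqrt n$, which is the asymptotic regime of~\cite{walsh}. Under the null hypothesis we assume
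\begin{equation}
\label{eq:bound}
|Q^0R|\le\lambda\,\sd_{Q^0}(R),\qquad \sd_{Q^0}(R)\ge 1/C,\qquad Q^0R^4,\ Q^1R^4\le C .
\end{equation}
The first condition bounds the ratio that Walsh et al.\ estimate from past trials. It agrees with the bound in~\eqref{eq:linear} when $\beta_2=1$.

The \emph{sharp null} is $Q^1=Q^0$, as when $\beta_1=0$ in~\eqref{eq:linear}. The \emph{weak null} is $Q^1R\le Q^0R$, meaning no benefit on average. A sequence of procedures is \emph{valid} for a null hypothesis if, for every $C$, its largest rejection probability over the null scenarios satisfying~\eqref{eq:bound} has limit superior at most $\alpha$. We work with the sharp null until Section~\ref{sec:weak}.

Power is evaluated near a law $P$ with $PR=0$, $PR^2=\sigma^2>0$ and $PR^4<\infty$. Unless stated otherwise, $E$, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $P$. Put $S=R/\sigma$. A sequence $Q_n$ is \emph{local with score} $h\in L^2(P)$, where $Eh=0$, if
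\[
\int\Big\{\sqrt n\big(\sqrt{dQ_n}-\sqrt{dP}\big)-\tfrac12h\sqrt{dP}\Big\}^2\to0
\quad\text{and}\quad \sup_nQ_nR^4<\infty .
\]
An \emph{alternative} is a sequence of scenarios in which $Q_n^0$ and $Q_n^1$ are local with scores $h$ and $h+g$, where $E[g\mid X]=0$. We call $g$ the \emph{effect score}, and define
\[
b=\ip hS,\qquad \rho=\ell-b,\qquad \tau(X)=E[gS\mid X],\qquad \delta=E\tau,\qquad G(X)=E[g^2\mid X].
\]
By Lemma~\ref{lem:moments} in the appendix, $b$ and $\delta$ are again the rescaled bias and average effect. The function $\tau$ is the conditional effect, and $G$ is the conditional Fisher information. We assume throughout that $|b|\le\ell$, $\delta>0$ and $\tau\ge0$. The last condition says that no covariate group is harmed on average.

Two effect models will serve as examples.
\begin{itemize}
\item \emph{Constant effect.} Treatment adds $\delta\sigma/\sqrt n$ to the outcome. The conditional density $f(y\mid x)$ is absolutely continuous in $y$, and $\varphi=-\partial_y\log f$ is in $L^2(P)$. Then $g=\delta\sigma\varphi$ and $\tau\equiv\delta$.
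\item \emph{Exponential tilt.} Treatment multiplies the conditional density by $e^{\theta y/\sqrt n}$ and renormalizes it. This covers generalized linear models with canonical link, such as a constant odds ratio or rate ratio. The effect score is
\begin{equation}
\label{eq:tilt}
g^\circ=\delta J_0\,(S-E[S\mid X]),\qquad\text{where}\quad J_0=\frac{E(Y-M)^2}{E\Var(Y\mid X)} .
\end{equation}
\end{itemize}

\section{Exact behavior in the linear model}
\label{sec:exact}

Hybrid trials are often motivated by a wish to limit exposure to placebo. In this section we therefore charge one unit for a treated patient and $\omega\ge1$ units for a placebo patient. A design may stop enrolling at any time, and may spend at most $n$ units. The usual fixed sample size corresponds to $\omega=1$.

\begin{theorem}
\label{thm:exact}
Assume~\eqref{eq:linear} with $\beta_2$ and $\sigma$ known, and let $|b|\le\ell$ and $\delta>0$. Consider procedures that reject with probability at most $\alpha$ whenever $\beta_1=0$ and $|\beta_0|\le\lambda\sigma$.
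\begin{enumerate}
\item The power of every such procedure at $(b,\delta)$ is at most
\begin{equation}
\label{eq:exact}
\Phi\Big(\max\Big\{\frac{\delta}{1+\sqrt\omega},\ \delta-\rho\Big\}-z\Big).
\end{equation}
\item The first term is attained by the two-sample $z$-test on adjusted outcomes, with $n/(1+\sqrt\omega)$ treated and $n/(\omega+\sqrt\omega)$ placebo patients, if these are integers. The second is attained by treating everyone and rejecting when $\sqrt n\{(\bar Y-\bar M)/\sigma-\lambda\}>z$.
\item If the second term is strictly larger, no design that uses placebo with positive probability attains~\eqref{eq:exact}.
\end{enumerate}
\end{theorem}

Both tests in part 2 have power that is nondecreasing in $b$ and $\delta$. For $\omega=1$ and even $n$, the best power that can be guaranteed over $|\beta_0|\le\lambda\sigma$ and $\beta_1\ge d\sigma$ is therefore
\[
\Phi\big(\sqrt n\,\max\{d/2,\ d-2\lambda\}-z\big).
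\]
As $\lambda$ crosses $d/4$, the optimal trial jumps from one extreme to the other.

The theorem is compatible with the power gains reported in~\cite{walsh}. Those are computed at a fixed allocation, and their error criterion is the sum of the two tails. For instance, take 1:1 allocation, $n\lambda^2=1$, $\beta_0=\lambda\sigma$ and a nominal two-sided level of $5\%$. Theorem 4 of~\cite{walsh} then gives error rates of $4.5\%$ in the upper tail and $0.5\%$ in the lower tail. By Theorem~\ref{thm:exact}, any procedure that beats both extremes must exceed the nominal rate of false claims of benefit at some bias within the bound.

\section{Our proposal}
\label{sec:proposal}

We return to general outcomes and a fixed sample size. For an allocation function $\pi(x)\in[0,1]$, define
\begin{equation}
\label{eq:info}
\I(\pi)=E[\pi(1-\pi)G]+\big(E[\pi\tau]-\rho\big)_+^2,
\qquad \I^*=\sup_\pi\I(\pi).
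\end{equation}
The first term is the information in the randomized comparison. The second is the information in the mean residual of all patients, which treatment raises by $E[\pi\tau]$ and further bias can raise by $\rho$. The two extremes correspond to
\[
\Ir=\tfrac14\|g\|^2,\qquad \Is=(\delta-\rho)_+^2 .
\]
The next lemma identifies the best allocation, together with the null hypothesis that is hardest to rule out.

\begin{lemma}
\label{lem:saddle}
Let $\pi_c=\min\{1,\frac12+c\,\tau/G\}$, with $0/0=0$. The equation $c=(E[\pi_c\tau]-\rho)_+$ has a solution $c\in[0,\delta]$, and $\I(\pi_c)=\I^*$ for any solution. Moreover, if
\[
D(u)=E\max\big\{E[u^2\mid X],\ E[(g-u)^2\mid X]\big\},
\]
then
\[
\I^*=\min\{D(u):u\in L^2(P),\ Eu=0,\ \ip uS\le\rho\},
\]
and the minimum is attained at $u^*=\pi_cg-cS$.
\end{lemma}

The optimal allocation depends on $P$, so we learn it from a pilot. The analyst specifies an effect model and planning values of $\delta$ and $\rho$. Let $m=\lfloor\sqrt n\rfloor$, $K=\lceil\log n\rceil$ and $N=n-4m$.

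Fix compactly supported $C^1$ functions $\psi_1,\psi_2,\dots$ of $(x,y)$ that are uniformly dense among the continuous functions vanishing at infinity. By inserting copies of the zero function, arrange that $|\psi_j|+|\partial_y\psi_j|\le j$. Let $\pi^{(j)}(x)$ be $\psi_j(x,0)$ clipped to $[0,1]$. The procedure has four steps.
\begin{enumerate}
\item Give placebo to a random half of the first $4m$ patients, and divide these placebo patients into two batches of size $m$.
\item From the first batch compute the standard deviation $\hat\sigma$ of $R$, clipped to $[1/K,K]$. Compute also an estimate $\hat g$ of the effect score such that, for a constant $a$ and all large $n$,
\begin{equation}
\label{eq:envelope}
|\hat g|\le K^a(1+|R|).
\end{equation}
\item Let $\hat E$ denote the average over the second batch. Choose $\hat\pi$ from $\pi^{(1)},\dots,\pi^{(K)}$ to maximize
\[
\hat E[\pi(1-\pi)\hat g^2]+\big(\hat E[\pi\hat gR]/\hat\sigma-\rho\big)_+^2 .
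\]
Let $\hat c$ be $\hat E[\hat\pi\hat gR]/\hat\sigma-\rho$ clipped to $[0,K]$.
\item Treat each of the remaining $N$ patients independently with probability $\hat\pi(X_i)$. With sums over these patients, reject when $T>z$, where
\begin{equation}
\label{eq:test}
\xi_i=\{W_i-\hat\pi(X_i)\}\,\hat g(X_i,Y_i)+\hat c\Big(\frac{R_i}{\hat\sigma}-\lambda\Big),
\qquad
T=\frac{N^{-1/2}\sum_i\xi_i}{\big(N^{-1}\sum_i\xi_i^2+1/K\big)^{1/2}} .
\end{equation}
\end{enumerate}

\subsection{Estimating the effect score}

We call $\hat g$ \emph{consistent} if $\|\hat g-g\|\to0$ in probability when the first batch is drawn from $P$.

For a constant effect we use score matching~\cite{cox,hyvarinen}. Let $\hat\psi$ minimize the first-batch average of $\psi_j^2-2\partial_y\psi_j$ over $j\le K$, and set $\hat g=\delta\hat\sigma\hat\psi$.

For an exponential tilt, let $\hat\mu$ be the function $\psi_j(\cdot,0)$, $j\le K$, that predicts $R$ with the least mean squared error in the first batch. Call that error $\hat v$, and set
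\begin{equation}
\label{eq:ghat}
\hat g=\frac{\delta\hat\sigma\,\{R-\hat\mu(X)\}}{\max\{\hat v,1/K\}} .
\end{equation}

\begin{lemma}
\label{lem:score}
Both estimators satisfy~\eqref{eq:envelope}. The first is consistent for $\delta\sigma\varphi$ and the second for $g^\circ$, with no conditions on $P$ beyond those of Section~\ref{sec:general}.
\end{lemma}

\section{Asymptotic behavior}
\label{sec:asymptotic}

Our main theorem shows that $\I^*$ gives the power envelope over all designs and tests. The upper bound applies even to procedures constructed with knowledge of $P$, $h$ and $g$.

\begin{theorem}
\label{thm:envelope}
Fix an alternative with effect score $g$ and slack $\rho$.
\begin{enumerate}
\item The power of any procedure that is valid for the sharp null has limit superior at most $\Phi(\sqrt{\I^*}-z)$.
\item The procedure of Section~\ref{sec:proposal} is valid for the sharp null, however inaccurate $\hat g$ may be. If $\hat g$ is consistent and the planning slack is $\rho$, its power tends to $\Phi(\sqrt{\I^*}-z)$. Its asymptotic power is at least this large under any alternative with the same $g$ and smaller slack.
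\item The best asymptotic power of procedures that are valid for every $\ell$ is $\Phi(\sqrt{\Ir}-z)$. The best asymptotic power of valid procedures with $o(n)$ placebo patients is $\Phi(\sqrt{\Is}-z)$.
\end{enumerate}
\end{theorem}

In particular, planning with $\rho=2\ell$ maximizes the worst-case power over the range of biases.

\subsection{When a hybrid trial is optimal}

Define
\[
r=\rho/\delta,\qquad J=\inf\{j:\ G\le j\,\delta\,\tau\ \text{almost surely}\},
\]
with $\inf\emptyset=\infty$. In the worst case $r=2\lambda/d$, where $d=\delta/\sqrt n$.

\begin{theorem}
\label{thm:phase}
The following statements hold.
\begin{enumerate}
\item $\I^*=\Ir$ if and only if $r\ge1/2$.
\item $\I^*=\Is$ if and only if $r\le1-J/2$.
\item $J\ge1$, with equality if and only if $g=\delta S$ almost surely.
\end{enumerate}
Thus a hybrid trial is strictly better than both extremes exactly when $1-J/2<r<1/2$. One of the extremes is optimal at every slack if and only if the effect score is proportional to the prognostic residual.
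\end{theorem}

The threshold at which borrowing becomes useful is the same for all outcome models. The threshold at which the placebo arm becomes unnecessary is not. When $g=\delta S$, the only relevant thing that placebo patients reveal is their mean residual, which is the quantity already bounded. Otherwise they also reveal features of the outcome distribution about which the bound says nothing. If $J>2$, these features justify a placebo arm even when $\lambda=0$.

\subsection{How much a hybrid trial can gain}

For a given effect and a given $\lambda$, both $g$ and $\rho$ scale as $\sqrt n$, so~\eqref{eq:info} is proportional to $n$. The ratio
\[
\Gamma=\I^*/\max\{\Ir,\Is\}
\]
is therefore an asymptotic ratio of sample sizes. The optimal trial saves a fraction $1-1/\Gamma$ of the patients needed by the better extreme.

\begin{theorem}
\label{thm:gain}
Let $\kappa=\delta/\|g\|$ be the correlation between the effect score and the prognostic residual.
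\begin{enumerate}
\item $\Gamma\le\min\{7/4,\ 2-\kappa^2\}$. The constant $7/4$ cannot be lowered, even for a constant effect with conditionally Gaussian outcomes.
\item Suppose that $G=J\delta\tau$ almost surely. Then a constant allocation is optimal. For $1-J/2<r<1/2$, this allocation and its information are
\begin{equation}
\label{eq:constant}
p^*=\frac{J-2r}{2(J-1)},\qquad
\I^*=\delta^2\Big\{\frac J4+\frac{J}{J-1}\Big(\frac12-r\Big)^2\Big\}.
\end{equation}
The maximum of $\Gamma$ over $r\ge0$ is $2\sqrt J/(1+\sqrt J)$ if $J\le4$, and $J/(J-1)$ if $J\ge4$. Hence $\Gamma\le4/3$, with equality at $J=4$ and $r=0$.
\end{enumerate}
\end{theorem}

The bound $2-\kappa^2$ shows that the all-or-nothing rule is stable. If the effect score is nearly proportional to the residual, one of the extremes is nearly optimal.

\subsection{Testing the average effect}
\label{sec:weak}

A trial may be required to control its error rate whenever the treatment has no average benefit. The shape of the outcome distribution and the pattern of the effect then cease to matter. The optimal design depends on $P$ only through the ratio $J_0$ in~\eqref{eq:tilt}, which compares the prediction error of $\mathcal M$ with the least possible.

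\begin{theorem}
\label{thm:weak}
Fix an alternative with average effect $\delta$ and slack $\rho$. The best asymptotic power of procedures that are valid for the weak null is $\Phi(\sqrt{\I^\circ}-z)$, where
\[
\I^\circ=\delta^2\max_{0\le p\le1}\big\{J_0\,p(1-p)+(p-r)_+^2\big\}.
\]
It is attained by the procedure of Section~\ref{sec:proposal}, with the estimator~\eqref{eq:ghat} and with $\pi^{(1)},\pi^{(2)},\dots$ replaced by a dense sequence of constants in $[0,1]$. The two extremes have information $J_0\delta^2/4$ and $(\delta-\rho)_+^2$.

A hybrid trial is strictly better than both exactly when $1-J_0/2<r<1/2$, and it saves at most a quarter of the patients. This interval is empty if and only if $M=E[Y\mid X]$ almost surely.
\end{theorem}

\section{Examples}
\label{sec:examples}

\subsection{Common outcome models}

Consider first the sharp null and a constant effect, with a residual that is independent of $X$. Then $G=J\delta\tau$, and $J=\sigma^2E\varphi^2$ is the standardized Fisher information of the residual. Table~\ref{tab:examples} evaluates Theorems~\ref{thm:phase} and~\ref{thm:gain} in this case. The Laplace distribution lies exactly on the boundary beyond which an unbiased prognostic model fails to replace the placebo arm.

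\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Residual distribution & $J$ & Values of $\lambda/d$ favoring a hybrid & Largest saving\\
\midrule
Gaussian & $1$ & none & $0\%$\\
Logistic & $1.10$ & $(0.226,\ 0.25)$ & $2.3\%$\\
Student $t_5$ & $1.25$ & $(0.188,\ 0.25)$ & $5.3\%$\\
Laplace & $2$ & $(0,\ 0.25)$ & $14.6\%$\\
Centered gamma, shape $3$ & $3$ & $[0,\ 0.25)$ & $21.1\%$\\
\bottomrule
\end{tabular}
\caption{Worst-case power for a constant standardized effect $d$. The last column is the largest fraction of patients saved relative to the better extreme, namely $(1-J^{-1/2})/2$.}
\label{tab:examples}
\end{table}

For a constant effect and Gaussian outcomes with conditional variance $\sigma^2(x)$, Lemma~\ref{lem:saddle} gives the allocation
\[
\min\Big\{1,\ \frac12+\frac{c\,\sigma^2(x)}{\delta\sigma^2}\Big\}.
\]
Placebo is given mainly to the patients whose outcomes are most predictable. Without the bias bound, the same model calls for 1:1 allocation in every covariate group.

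For logistic and Poisson regression with a constant treatment coefficient, $g=g^\circ$ and $J=J_0$. The all-or-nothing rule thus holds for these outcomes when $\mathcal M$ is the true conditional mean. If its mean squared error exceeds the minimum by $10\%$, a hybrid trial saves at most about $2.3\%$ of the patients.

\subsection{The Alzheimer's disease trial}

Walsh et al.~\cite{walsh} reanalyze a trial with 272 completers. They report a study-level value $\lambda=0.17$ and a subject-level value $\lambda=0.029$. We treat these as bounds and apply Theorem~\ref{thm:exact} with $\alpha=0.025$.

A balanced trial of this size has $80\%$ power at $d=0.34$, so the threshold is $d/4=0.085$. With the study-level bound, no design or test improves on the worst-case power of covariate adjustment alone. With the subject-level bound, a single-arm trial of 99 patients guarantees $80\%$ power. By~\eqref{eq:info}, a 1:1 trial that borrows under the same bound needs about 190. The two ways of choosing $\lambda$ lead to opposite designs, and neither leads to a hybrid.

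\section{Discussion}
\label{sec:discussion}

When a bound on average bias is used to control false claims of benefit, an intermediate bound need not call for an intermediate trial. The advantage of a hybrid comes from the part of the effect score that is orthogonal to the prognostic residual. In the standard models with a well-calibrated prognostic score, that part is zero.

Hybrid trials can still be justified on other grounds. One is uncertainty at the design stage about the bound that will be accepted at the analysis, in the spirit of~\cite{ev}. When $J=1$, a constant allocation $p\ge1/2$ has $\inf_r\I(p)/\I^*=\min\{p,\,4p(1-p)\}$, with the two values reached at $r=0$ and at large $r$. The best such hedge is 3:1 allocation, which always retains three quarters of the optimal information. A placebo arm also permits blinding and a check on the bound, and our criterion gives no credit for either. Criteria that average the error over a prior, or add the errors in the two tails, can favor hybrids as well.

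The results for general outcomes are asymptotic. The type I error control is uniform, but the power statement is local to each $P$. We chose the pilot size and the estimators to keep the assumptions weak, and have not studied their performance in small trials. Minimizing expected sample size under early stopping is a separate problem, which we leave open.

\appendix

\section{Proofs of technical results}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Given the past, the adjusted outcome $\{Y_i-\bar M-\beta_2(M_i-\bar M)\}/\sigma$ is normal with mean $(b+\delta W_i)/\sqrt n$ and variance one. Part 2 follows directly: the two test statistics have unit variance, and means $\delta/(1+\sqrt\omega)$ and $b+\delta-\ell$.

For part 1, put
\[
x=\min\Big\{\rho,\ \frac{\delta\sqrt\omega}{1+\sqrt\omega}\Big\},\qquad
\Delta=\delta-x,\qquad \gamma_1=1,\qquad \gamma_0=-\frac{x}{\Delta\sqrt\omega}.
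\]
Then $\Delta$ is the maximum in~\eqref{eq:exact}, $|b+x|\le\ell$ and $|\gamma_0|\le1$. Let $B$ be a Brownian motion on $[0,n]$ with drift $\theta\Delta/\sqrt n$, where $\theta\in\{0,1\}$.

We simulate the trial from $B$. When the design enrolls a patient in arm $w$, take the increment of $B$ over the next interval whose length is that patient's cost. Divide it by the square root of the length, and call the result $A$. Report the adjusted outcome
\[
(b+x)/\sqrt n+\gamma_wA+\sqrt{1-\gamma_w^2}\;\eta ,
\]
where $\eta$ is a fresh standard normal variable. The budget ensures that we never pass time $n$.

Given the past, the reported value is normal with variance one. If $\theta=0$, its mean is $(b+x)/\sqrt n$ in both arms, which is a permitted null. If $\theta=1$, its mean is $(b+\delta w)/\sqrt n$. The procedure therefore defines a randomized level-$\alpha$ test of $\theta=0$ against $\theta=1$. Since $B_n/\sqrt n\sim N(\theta\Delta,1)$ is sufficient, the Neyman--Pearson lemma bounds its power by $\Phi(\Delta-z)$.

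Equality requires the decision to equal $1\{B_n>z\sqrt n\}$ almost surely. Under $\theta=0$, the variables $\sqrt{1-\gamma_w^2}\,A-\gamma_w\eta$ are, given the simulated data, independent and standard normal. Each enters $B_n$ with a nonzero coefficient when $|\gamma_w|<1$. In the case of part 3 we have $|\gamma_0|<1$. On the event that a placebo patient is enrolled, $B_n$ is then a nondegenerate normal variable given the data, so the data do not determine $1\{B_n>z\sqrt n\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
Note that $\tau=0$ wherever $G=0$. The map $c\mapsto(E[\pi_c\tau]-\rho)_+$ is continuous from $[0,\delta]$ to itself, so it has a fixed point.

For any allocation $\pi$ and any $u$ with $\ip uS\le\rho$,
\[
D(u)\ge E[\pi(g-u)^2+(1-\pi)u^2]=E[\pi(1-\pi)G]+\|\pi g-u\|^2\ge\I(\pi).
\]
The last step uses $\|\pi g-u\|\ge\ip{\pi g-u}{S}\ge E[\pi\tau]-\rho$.

Now take $\pi=\pi_c$ and $u=u^*$. We have $Eu^*=0$ and
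\begin{equation}
\label{eq:feasible}
\ip{u^*}{S}=E[\pi_c\tau]-c=\min\{E[\pi_c\tau],\rho\}\in[0,\rho].
\end{equation}
The difference
\[
E[(g-u^*)^2\mid X]-E[(u^*)^2\mid X]=(1-2\pi_c)G+2c\tau
\]
is zero where $\pi_c<1$ and nonnegative where $\pi_c=1$. So the first inequality above is an equality. The second is too, because $\|\pi_cg-u^*\|=c$. Thus $D(u^*)=\I(\pi_c)$, and both are optimal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
The clipping gives~\eqref{eq:envelope} with $a=4$. In each construction, the criterion for a given $j\le K$ is an average of $m$ independent terms with variance $O(K^4)$. By Chebyshev's inequality and a union bound, all $K$ criteria are within $O_P(\sqrt{K^5/m})=o_P(1)$ of their expectations.

In the first construction, integration by parts gives $E[\partial_y\psi_j]=\ip{\varphi}{\psi_j}$, so the expectation is $\|\psi_j-\varphi\|^2-\|\varphi\|^2$. In the second it is $E\Var(R\mid X)+\|\psi_j(\cdot,0)-E[R\mid X]\|^2$.

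The $\psi_j$ are dense in $L^2(P)$, and the $\psi_j(\cdot,0)$ are dense among square-integrable functions of $X$. Hence $\|\hat\psi-\varphi\|\to0$, $\|\hat\mu-E[R\mid X]\|\to0$ and $\hat v\to E\Var(R\mid X)$, all in probability. The last limit is positive because $\delta=\ip{g}{S-E[S\mid X]}>0$. Since $\hat\sigma\to\sigma$ in probability, both claims follow.
\end{proof}

Theorems~\ref{thm:envelope} and~\ref{thm:weak} rest on three further lemmas. The first bounds the power of an arbitrary adaptive design. The device of adding artificial observations to make the total information constant is taken from~\cite{armstrong}.

\begin{lemma}
\label{lem:adaptive}
Fix an alternative with scores $h$ and $h+g$. Let $k,e\in L^2(P)$ satisfy
\[
Ek=0,\qquad |\ip kS|\le\ell,\qquad E[e\mid X]=0,\qquad \ip eS=0 .
\]
For $w\in\{0,1\}$ put $h_w=h+wg$, $k_w=k+we$ and $v_w(X)=E[(h_w-k_w)^2\mid X]$, and let $V=E\max\{v_0,v_1\}$. Suppose that a procedure is valid for the weak null, or that it is valid for the sharp null and $e=0$. Then its power has limit superior at most $\Phi(\sqrt V-z)$. If it has $o(n)$ placebo patients, $V$ may be replaced by $Ev_1$.
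\end{lemma}

\begin{proof}
\emph{Step 1: bounded scores.} Suppose that $h,g,k,e$ are bounded, that $\ip kS$ is zero or lies in $(-\ell,\ell)$, and that $dQ_n^w=(1+h_w/\sqrt n)\,dP$. Define $d\tilde Q_n^w=(1+k_w/\sqrt n)\,dP$. These two laws share their covariate marginal. Both give $R$ the mean $\sigma\ip kS/\sqrt n$, a variance tending to $\sigma^2$ and a bounded fourth moment. For large $n$ they thus form a null scenario satisfying~\eqref{eq:bound}, which is sharp if $e=0$. We compute under this scenario.

The design cancels from the likelihood ratio, whose logarithm is
\[
\Lambda_n=\sum_i\log\Big(1+\frac{u_{W_i}(X_i,Y_i)}{\sqrt n}\Big),\qquad u_w=\frac{h_w-k_w}{1+k_w/\sqrt n}.
\]
The conditional mean of $u_w$ given $X$ under $\tilde Q_n^w$ is
\[
\bar u(X)=\frac{E[h-k\mid X]}{1+E[k\mid X]/\sqrt n}.
\]
It does not depend on $w$, and it has mean zero under the null scenario. The conditional second moment of $u_w$ is $v_w(X)+O(n^{-1/2})$, uniformly in $X$.

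Reveal the randomizer, then the covariates one at a time, and then the outcomes one at a time. In this filtration,
\[
A_n=n^{-1/2}\sum_i\bar u(X_i)+n^{-1/2}\sum_i\{u_{W_i}(X_i,Y_i)-\bar u(X_i)\}
\]
is a sum of martingale differences of size $O(n^{-1/2})$. Let $V_n=n^{-1}\sum_iv_{W_i}(X_i)$. By Chebyshev's inequality, both the predictable variance of $A_n$ and $n^{-1}\sum_iu_{W_i}^2(X_i,Y_i)$ equal $V_n+o_P(1)$. A Taylor expansion gives $\Lambda_n=A_n-V_n/2+o_P(1)$.

Let $\bar V_n=n^{-1}\sum_i\max\{v_0(X_i),v_1(X_i)\}$, so that $V_n\le\bar V_n$ and $\bar V_n\to V$ in probability. Append to the data $n$ conditionally independent normal variables with unit variance. Give them mean zero under the null and mean $\{(\bar V_n-V_n)/n\}^{1/2}$ under the alternative. The enlarged log likelihood ratio is a martingale with predictable variance $V+o_P(1)$, minus $V/2+o_P(1)$. The Lindeberg condition holds, so by the martingale central limit theorem it tends in law to $N(-V/2,V)$.

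By Le Cam's third lemma~\cite[Chapter 6]{vdv}, its limit under the alternative is $N(V/2,V)$. The Neyman--Pearson lemma now gives the bound $\Phi(\sqrt V-z)$. With $o(n)$ placebo patients, $V_n\to Ev_1$ in probability and nothing needs to be appended.

\emph{Step 2: approximation.} Bounded functions are dense in $\{u:Eu=0\}$ and in $\{u:E[u\mid X]=0\}$, by truncating and then centering. A dense subspace of a Hilbert space meets every closed affine hyperplane in a dense subset of that hyperplane. After shrinking $k$ slightly, we can therefore approximate $h,g,k,e$ in $L^2(P)$ by functions $h',g',k',e'$ that satisfy the conditions of Step 1, with $e'=0$ if $e=0$. Both $V$ and $Ev_1$ are continuous under this approximation.

It remains to compare the power under $(Q_n^0,Q_n^1)$ with the power under the alternative $(Q_n'^0,Q_n'^1)$ built from $h'$ and $g'$. The trial data can be generated from the randomizer and $n$ independent triples $(X,Y(0),Y(1))$, with the two outcomes independent given $X$. Write $H(Q,Q')=\|\sqrt{dQ}-\sqrt{dQ'}\|_2$ and $H_w=H(Q_n^w,Q_n'^w)$.

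Changing the conditional law of $Y(1)$ moves the law of a triple by at most $H_1$ plus the distance between the covariate marginals, and that distance is at most $H_0$. Changing next the law of $(X,Y(0))$ moves it by $H_0$. Total variation is at most $H$, and $H^2$ is subadditive over products. The two powers thus differ by at most
\[
\sqrt n\,(2H_0+H_1)\ \to\ \|h-h'\|+\tfrac12\|h+g-h'-g'\| ,
\]
which can be made arbitrarily small.
\end{proof}

\begin{lemma}
\label{lem:moments}
Let $Q_n$ be local with score $h$. Let $u_n$ be functions with $|u_n|\le K^a(1+|R|)$ for a constant $a$, and with $\|u_n\|=O(1)$. Then
\[
\sqrt n\,(Q_nu_n-Pu_n)=\ip{h}{u_n}+o(1),\qquad Q_nu_n^2=\|u_n\|^2+o(1).
\]
\end{lemma}

\begin{proof}
Let $\Delta_n=\sqrt{dQ_n}-\sqrt{dP}$. By the Cauchy--Schwarz inequality,
\[
\int u_n^2\Delta_n^2\le(Q_nu_n^4+Pu_n^4)^{1/2}\Big(\int\Delta_n^2\Big)^{1/2}=O(K^{2a}n^{-1/2})\to0 .
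\]
Thus $u_n\sqrt{dQ_n}-u_n\sqrt{dP}\to0$ in $L^2$, which gives the second claim. For the first, write
\[
\sqrt n\,(Q_nu_n-Pu_n)=\int\sqrt n\,\Delta_n\cdot u_n\big(\sqrt{dQ_n}+\sqrt{dP}\big).
\]
Up to $o(1)$ in $L^2$, the two factors are $\frac12h\sqrt{dP}$ and $2u_n\sqrt{dP}$.
\end{proof}

\begin{lemma}
\label{lem:student}
For each $n$, let $\xi_1,\dots,\xi_N$ be independent and identically distributed with mean $\mu_n$, second moment $\nu_n$ and fourth moment at most $K^a$ for a constant $a$. Define $T$ as in~\eqref{eq:test}.
\begin{enumerate}
\item If $\sqrt n\,\mu_n\le1/K$, then $\limsup\Pr(T>z)\le\alpha$.
\item If $\sqrt n\,\mu_n=O(1)$ and $\nu_n\to\nu>0$, then $\Pr(T>z)=\Phi(\sqrt n\,\mu_n/\sqrt\nu-z)+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_n^2=\nu_n+1/K$. By Chebyshev's inequality, the denominator of $T$ is $s_n\{1+o_P(1)\}$. The sum $N^{-1/2}\sum_i(\xi_i-\mu_n)/s_n$ has variance at most one, and the fourth moments of its terms add up to $O(K^{a+2}/N)\to0$. Along any subsequence on which its variance converges, it therefore tends to a centered normal law with variance at most one.

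In case 1, the remaining term $\sqrt N\mu_n/s_n$ is at most $K^{-1/2}$, and the claim follows because $z>0$. In case 2, the variance tends to one and the remaining term is $\sqrt n\,\mu_n/\sqrt\nu+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
\emph{Part 1.} Apply Lemma~\ref{lem:adaptive} with $k=h+u^*$ and $e=0$. By~\eqref{eq:feasible}, $\ip kS\in[b,\ell]$. By Lemma~\ref{lem:saddle}, $V=D(u^*)=\I^*$.

\emph{Part 2.} Given the pilot, the $\xi_i$ are independent and identically distributed, with fourth moment bounded by a power of $K$. Let $\mu_n$ and $\nu_n$ be their conditional first and second moments. We apply Lemmas~\ref{lem:moments} and~\ref{lem:student} conditionally, on sets of pilot outcomes whose probability tends to one.

Take any sequence of sharp null scenarios satisfying~\eqref{eq:bound} with a fixed $C$, and let $\sigma_n$ be the placebo standard deviation of $R$. The first term of $\xi_i$ has mean zero, and $\hat\sigma/\sigma_n=1+O_P(m^{-1/2})$. Hence
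\begin{equation}
\label{eq:nullmean}
\sqrt n\,\mu_n\le\hat c\,\ell\,(\sigma_n/\hat\sigma-1)=O_P(Km^{-1/2}).
\end{equation}
This is at most $1/K$ with probability tending to one, so Lemma~\ref{lem:student} gives validity.

Under the alternative, the two batches are within total variation $O(\sqrt{m/n})\to0$ of a sample from $P$. We may therefore treat them as such. Given the first batch, the terms averaged in step 3 have variances bounded by a power of $K$. Chebyshev's inequality, a union bound and the consistency of $\hat g$ and $\hat\sigma$ show that
\[
\hat E[\pi(1-\pi)\hat g^2]=E[\pi(1-\pi)G]+o_P(1),\qquad
\hat E[\pi\hat gR]/\hat\sigma=E[\pi\tau]+o_P(1),
\]
uniformly over the $K$ candidate allocations. Every allocation is a limit in probability of allocations $\pi^{(j)}$, so $\max_{j\le K}\I(\pi^{(j)})\to\I^*$ by dominated convergence. With $\hat\pi$ held fixed inside expectations, it follows that
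\[
\I(\hat\pi)=\I^*+o_P(1),\qquad \hat c=(E[\hat\pi\tau]-\rho)_++o_P(1).
\]

Write $\xi_i=t_{W_i}(X_i,Y_i)-\hat c\lambda$, where $t_w=(w-\hat\pi)\hat g+\hat cR/\hat\sigma$. Then
\[
\hat\pi t_1+(1-\hat\pi)t_0=\hat cR/\hat\sigma,\qquad
\hat\pi t_1^2+(1-\hat\pi)t_0^2=\hat\pi(1-\hat\pi)\hat g^2+\hat c^2R^2/\hat\sigma^2 .
\]
We have $\mu_n=Q_n^1[\hat\pi t_1]+Q_n^0[(1-\hat\pi)t_0]-\hat c\lambda$. Since $PR=0$, Lemma~\ref{lem:moments} gives
\begin{align}
\sqrt n\,\mu_n&=\hat c\,(b-\ell)+\ip{g}{\hat\pi t_1}+o_P(1)\label{eq:mean}\\
&=E[\hat\pi(1-\hat\pi)G]+\hat c\,(E[\hat\pi\tau]-\rho)+o_P(1)=\I^*+o_P(1).\nonumber
\end{align}
Applying the same lemma to $\hat\pi^{1/2}t_1$ and $(1-\hat\pi)^{1/2}t_0$ gives
\[
\nu_n=E[\hat\pi(1-\hat\pi)G]+\hat c^2+o_P(1)=\I^*+o_P(1).
\]
As $\I^*\ge\Ir>0$, Lemma~\ref{lem:student} yields the stated power. If the true slack is $\rho'\le\rho$, the only change is an additional term $\hat c(\rho-\rho')\ge0$ in $\sqrt n\,\mu_n$.

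\emph{Part 3.} A procedure that is valid for every $\ell$ obeys part 1 with $\rho\ge\delta$, and then $\I^*=\Ir$. This value is attained by fixing $\hat\pi\equiv1/2$ and $\hat c=0$, which makes no use of the bias bound.

For $o(n)$ placebo patients, apply Lemma~\ref{lem:adaptive} with $k=h+g-(\delta-\rho)_+S$ and $e=0$. Here $\ip kS=b+\min\{\delta,\rho\}\in[b,\ell]$ and $Ev_1=\Is$. If $\delta>\rho$, this value is attained by fixing $\hat\pi\equiv1$ and $\hat c=1$. Otherwise it is attained by rejecting at random with probability $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
We begin with part 3. If $J$ is finite, then
\[
\delta^2=\ip gS^2\le\|g\|^2=EG\le J\delta^2 .
\]
So $J\ge1$, and $J=1$ forces equality in the Cauchy--Schwarz inequality, that is, $g=\delta S$. Conversely, $g=\delta S$ gives $G=\delta\tau$.

For part 1, if $r\ge1/2$ then $c=0$ solves the equation in Lemma~\ref{lem:saddle}, and $\I^*=\I(1/2)=\Ir$. If $r<1/2$, then $\I(1/2)=\Ir+(\delta/2-\rho)^2>\Ir$.

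For part 2, suppose that $r\le1-J/2$, and take $c=\delta-\rho$. Then $c\tau\ge J\delta\tau/2\ge G/2$, so $\pi_c=1$ wherever $G>0$. Hence $c$ solves the equation in Lemma~\ref{lem:saddle}, and $\I^*=\Is$.

Conversely, suppose that $\I^*=\Is$. Then $\delta>\rho$, because $\I^*>0$, and $\pi\equiv1$ is optimal. For every measurable set $A$ of covariate values, the right derivative of $\I(1-\epsilon1_A)$ at $\epsilon=0$ must be nonpositive. This derivative is $E[1_A\{G-2(\delta-\rho)\tau\}]$. It follows that $G\le2(1-r)\delta\tau$ almost surely, so $J\le2(1-r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
\emph{Part 1.} If $r\ge1/2$, then $\Gamma=1$. Otherwise put $c=\delta/2-\rho>0$ and $u=g/2-cS$. Then $\ip uS=\rho$ and $E[(g-u)^2-u^2\mid X]=2c\tau\ge0$. By Lemma~\ref{lem:saddle},
\[
\I^*\le D(u)=\|g/2+cS\|^2=\Ir+\Is-\delta^2/4 .
\]
Both bounds follow, since $\delta^2/4=\kappa^2\Ir$ and $\delta^2/4\ge\Is/4$.

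For sharpness, let $\rho=0$ and let $X$ be Bernoulli with mean $\epsilon$. Given $X$, let $R$ be centered Gaussian, with variance $\epsilon/3$ if $X=1$ and $(1-\epsilon^2/3)/(1-\epsilon)$ if $X=0$. Then $\sigma=1$, and a constant effect has $G=\delta^2/\Var(R\mid X)$. As $\epsilon\to0$, we have $\Ir\to\delta^2=\Is$. The allocation with $\pi(1)=1/2$ and $\pi(0)=1$ has information
\[
\tfrac34\delta^2+(1-\epsilon/2)^2\delta^2\to\tfrac74\delta^2 .
\]

\emph{Part 2.} The allocation $\pi_c$ is constant where $G>0$, and its values elsewhere do not affect $\I$. A constant allocation has $\I(p)=\delta^2\{Jp(1-p)+(p-r)_+^2\}$. In the stated range, $p^*\in(1/2,1)$, and $c=\delta(p^*-r)$ solves the equation in Lemma~\ref{lem:saddle} with $\pi_c=p^*$ where $G>0$. Substitution gives~\eqref{eq:constant}.

The ratio $\I^*/\Ir$ is nonincreasing in $r$. For $r<1$, each difference $\I(p)-\Is$ is nondecreasing in $r$, and so is the nonnegative quantity $\I^*-\Is$. As $\Is$ is decreasing, $\I^*/\Is$ is nondecreasing.

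If $J\le4$, the maximum of $\Gamma$ is therefore reached where $\Ir=\Is$, at $r=1-\sqrt J/2$. If $J\ge4$, then $\Ir\ge\Is$ for all $r$, and the maximum is reached at $r=0$. For $J>1$, inserting these values in~\eqref{eq:constant} gives the two formulas. For $J=1$, Theorem~\ref{thm:phase} gives $\Gamma=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
The score $g^\circ$ has conditional effect $\tau^\circ=\delta J_0\Var(S\mid X)$, average effect $\delta$ and conditional information $G^\circ=J_0\delta\tau^\circ$. By Theorem~\ref{thm:gain}, $\I^\circ$ is the value of $\I^*$ for $g^\circ$.

Let $u^\circ$ be the minimizer in Lemma~\ref{lem:saddle} for $g^\circ$. Apply Lemma~\ref{lem:adaptive} with $k=h+u^\circ$ and $e=g-g^\circ$, which satisfies $E[e\mid X]=0$ and $\ip eS=0$. We have $h_0-k_0=-u^\circ$ and $h_1-k_1=g^\circ-u^\circ$. Hence $V=\I^\circ$, which proves the upper bound.

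In the modified procedure, $\hat\pi$ is a constant $\hat p$, and $\hat g=\hat\theta\{R-\hat\mu(X)\}$ with $\hat\theta>0$. Under the weak null, the first term of $\xi_i$ has conditional mean $\hat p(1-\hat p)\hat\theta\,(Q^1R-Q^0R)\le0$. The mean of $R_i$ is at most $Q^0R$. So~\eqref{eq:nullmean} still holds, and the procedure is valid.

By Lemma~\ref{lem:score}, $\hat g$ is consistent for $g^\circ$. The power calculation in the proof of Theorem~\ref{thm:envelope} then involves the true effect score only through the inner product in~\eqref{eq:mean}, which is now
\[
\hat p(1-\hat p)\ip{g}{g^\circ}+\hat c\,\hat p\,\delta+o_P(1).
\]
Since $\ip{g}{g^\circ}=J_0\delta^2=\|g^\circ\|^2$, the limiting power is the same as if $g=g^\circ$. It is thus $\Phi(\sqrt{\I^\circ}-z)$.

The values for the two extremes follow as in part 3 of Theorem~\ref{thm:envelope}. The remaining statements are Theorems~\ref{thm:phase} and~\ref{thm:gain} applied to $g^\circ$, together with the fact that $J_0=1$ if and only if $E[R\mid X]=0$.
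\end{proof}

\end{document}
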